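# THE INTEGRALITY GAP OF AN UNROOTED CUT RELAXATION FOR THE GENERALIZED MINIMUM SPANNING TREE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Generalized Minimum Spanning Tree (GMST) problem with metric costs and clusters of size at most $\rho$. Pop (2002) proposed rounding an unrooted cut relaxation and stated that this loses a factor of at most $2\rho$. We show that the true loss is quadratic. For every $\rho\ge2$ the integrality gap of the relaxation lies between $\lfloor(\rho+1)^2/4\rfloor$ and $\rho^2/4+4\rho+2$, and for all sufficiently large $\rho$ it is exactly $\lfloor(\rho+1)^2/4\rfloor$. For every $\rho\ge4$ the proposed algorithm has unbounded performance ratio, however its choices are made. The ratio $2\rho$ is recovered by guessing a root.

**MSC:** 90C27, 90C05, 05C05, 68W25.

**Keywords:** generalized minimum spanning trees, LP relaxation, integrality gap, approximation algorithms.

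## 1. Introduction

An instance of the GMST problem consists of a set $V$ of $n$ nodes, partitioned into *clusters* $V_1,\dots,V_m$ with $m\ge2$, and costs $c$ on the set $E$ of pairs of nodes from different clusters. A set of nodes is *full* if it meets every cluster, and a *transversal* if it meets every cluster exactly once. We seek a cheapest tree whose node set is a transversal, and denote its cost by $OPT$. We work under two assumptions:

**A1:** every cluster has at most $\rho$ nodes, where $\rho\geq 2$;

**A2:** $c$ is a metric on $V$, positive on distinct nodes.

The problem is due to Myung, Lee and Tcha [8], and its formulations were compared in [3]. Following Slavík's work on group problems [12], Pop [9] considered the relaxation below. Here $\delta(S)$ and $E(S)$ are the sets of edges with exactly one end and with both ends in $S$.

**Problem LP1:**

$$
\begin{aligned}
Z^*=\min\ & \sum_{e\in E}c_ex_e\\
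\text{s.t. }\ & z(V_k)=1, && k=1,\dots,m, && (1)\\
& x(\delta(S))\ge z_i, && i\in S\subset V,\ S\text{ not full}, && (2)\\
& x(E)=m-1, && && (3)\\
& 0\le x\le1,\quad 0\le z\le 1.
\end{aligned}
$$

The algorithm of [9] solves LP1, chooses a transversal $W'$ among the nodes with $z_i\ge1/\rho$, and returns a minimum spanning tree of $W'$. Theorem 3 of [9] states the ratio $(2-2/n)\rho$, and its proof compares the output with $Z^*$. The ratio $2\rho$ also appears in [11], appears for a variant in [10], and is quoted in [2]. Our statements concern the relaxation and the algorithm as printed in [9].

**Definition 1.** *(Integrality gap)* We denote by $\Gamma(\rho)$ the supremum of $OPT/Z^*$ over the instances satisfying A1 and A2. We also put
$$g(\rho)=\max_{s\in\mathbb Z}\,s(\rho+1-s)=\left\lfloor\frac{(\rho+1)^2}{4}\right\rfloor .$$

The analysis in [9] would give $\Gamma(\rho)\le2\rho$. However, it applies (2) to every cut that separates $W'$, while LP1 has no constraint for a cut with two full sides. Our main result determines the effect of these cuts.

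**Theorem 1.** *For every $\rho\ge2$,*
$$g(\rho)\le\Gamma(\rho)\le\frac{\rho^2}{4}+4\rho+2 .$$
*For all sufficiently large $\rho$, $\Gamma(\rho)=g(\rho)$.*

Since $g(\rho)>2\rho$ for $\rho\ge7$, no rounding procedure can guarantee a tree of cost $2\rho Z^*$ in that range. Section 2 proves the lower bound and gives a counterexample to Theorem 3 of [9] with 24 nodes. Sections 3 and 4 prove the upper bounds. Section 4.3 repairs the algorithm, so the existence of a $2\rho$-approximation is not in question.

Two folklore examples enter our construction: the complete uniform hypergraph, which gives the gap $\rho$ for vertex cover, and the long cycle, which gives the gap 2 for undirected cut relaxations. Together they yield only $2\rho$. The quadratic gap comes from two distant partial solutions, each of which supplies most of the $z$-value required by half of the clusters. For the related rooted group Steiner relaxation with unrestricted group sizes, an $\Omega(\log^2m)$ gap is known [7]. We know of no earlier lower bound for LP1 that is superlinear in $\rho$.

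## 2. Negative results for the relaxation

### 2.1 A family of instances

We place nodes at the vertices, called *sites*, of an auxiliary weighted graph, and let $c$ be the shortest-path distance. A site is identified with the set of its nodes.

Nodes at the same site have distance zero. To meet A2, add $\varepsilon>0$ to the distance between every two distinct nodes. By (3), this adds exactly $\varepsilon(m-1)$ to the cost of every tree and of every solution of LP1. Optimal solutions are unchanged and $\varepsilon$ can be arbitrarily small, so we compute with $\varepsilon=0$.

Let $1\le s<\rho$, $u=\rho-s$, $N\ge s$, $\ell\ge2$ and $R\ge1$ be integers, and let $D>0$. A *flower* consists of $N$ cycles, called *petals*, which share one site, the *hub*, and are otherwise disjoint. Each petal has $\ell$ edges of unit length. For $\ell=2$ these are two parallel edges.

Take two flowers $F_1,F_2$ and join their hubs by an edge of length $D$. For each flower, and each choice of $s$ non-hub sites on $s$ different petals of it, create $R$ clusters. Each of them has one node at each chosen site and $u$ nodes at the hub of the *other* flower. Every cluster has $\rho$ nodes. Put
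$$\theta=\frac1{s(u+1)} .$$

**Lemma 1.** *If every site meets at least two clusters and $m\ge2+2N\ell\theta$, then $Z^*\le N\ell\theta$.*

**Proof:** Set $z_i=s\theta$ at the hubs and $z_i=\theta$ elsewhere. Then (1) holds, since $s\theta+us\theta=1$.

A site contains equally many nodes from each cluster that it meets. Taking these clusters in rotation gives a cycle in $E$ through all nodes of the site, which we call its *ring*. If the site has two nodes, the ring uses one edge twice. Starting from $x=0$, add half the common $z$-value of the site along each ring. For each edge of a petal, add $\theta/2$ to one edge of $E$ joining its two sites. The cost is $N\ell\theta$.

To check (2), let $S$ miss a cluster $C$ and let $i\in S$, say in $F_1$. If $S$ splits the site of $i$, its ring contributes at least $z_i$. Assume it does not.

* Suppose $i$ is not at the hub. As $C$ has a node in $F_1$, the set $S$ splits $F_1$. It therefore splits a site or cuts two edges of a petal, and $x(\delta(S))\ge\theta$.
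* Suppose $i$ is at the hub. Then $C$ misses this hub, so it has nodes on $s$ different petals of $F_1$. On each of these petals, $S$ splits a non-hub site or cuts two edges. Hence $x(\delta(S))\ge s\theta$.

So far $x(E)=m/2+N\ell\theta\le m-1$. There are at least $n/2\ge m$ ring edges, all of cost zero. Increase their values, up to at most 1, until (3) holds. ■

**Proposition 1.** $\Gamma(\rho)\ge g(\rho)$ *for every $\rho\ge2$.*

**Proof:** Take $D=N\ell$, and take $R$ large enough for Lemma 1. A tree that meets both flowers costs at least $D$.

A transversal inside one flower uses its hub. If $s$ petals of that flower each had an unused non-hub site, these sites would define a cluster missed by the transversal. Thus at least $1+(N-s+1)(\ell-1)$ sites are used. It follows that $OPT\ge(N-s+1)(\ell-1)$, and so
$$\Gamma(\rho)\ge\frac{(N-s+1)(\ell-1)}{N\ell}\,s(\rho+1-s).$$
Take $s=\lfloor(\rho+1)/2\rfloor$ and let $N,\ell\to\infty$. ■

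### 2.2 The rounding algorithm

**Theorem 2.** *For every $\rho\ge4$, the algorithm of [9] has unbounded performance ratio on instances with six clusters satisfying A1 and A2. This holds for every choice of the optimal solution of LP1 and of the transversal $W'$.*

**Proof:** Take $s=2$, $N=3$, $\ell=2$, $R=1$ and $D\ge3$. The metric is that of two stars with three leaves each, whose hubs are at distance $D$. We have $m=6$, $u\ge2$ and $OPT=2$. Lemma 1 gives $Z^*\le3/(u+1)$.

Let $(x,z)$ be optimal. Put $y_p=x(\delta(p))$ for each leaf site $p$, and put $Y=\sum_py_p$ and $\mu=x(\delta(F_1))$. The cost of $x$ is $Y+D\mu$.

By (2), a node at the leaf $p$ has $z$-value at most $y_p$. If $p,q$ are two leaves of $F_1$, then $F_1\setminus(p\cup q)$ is not full. Hence a node at the hub of $F_1$ has $z$-value at most $y_p+y_q+\mu$. The same holds in $F_2$.

Let $P$ be any of the three sums $y_p+y_q$ in $F_1$, and $P'$ any of the three in $F_2$. From (1) we get
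$$1\le P+u(P'+\mu),\qquad 1\le P'+u(P+\mu).$$
The average of these 18 inequalities is $1\le(u+1)Y/3+u\mu$. Since $D\ge3$, it gives $Y+D\mu\ge3/(u+1)$, with equality only if $\mu=0$ and all 18 are tight.

Equality holds by optimality. As $u\ge2$, all the sums $P,P'$ equal $1/(u+1)$, and therefore
$$y_p=\frac1{2(\rho-1)}<\frac1\rho\quad\text{for every leaf }p.$$
So $W'$ consists of hub nodes. Three clusters have their hub nodes in $F_1$, and the other three have them in $F_2$. The output thus costs at least $D$, which is arbitrary. ■

## 3. Auxiliary results

Fix an instance satisfying A1 and A2, scaled so that $OPT=1$, and an optimal solution $(x,z)$ of LP1. Write $\mathrm{mst}(W)$ for the cost of a minimum spanning tree of $W$ in the metric $c$. For $S\subseteq U\subseteq V$ put
$$L(U)=\sum_{e\in E(U)}c_ex_e,\qquad \kappa_U(S)=x(\delta(S)\cap E(U)).$$
For $v,w\in U$, let $\lambda_U(v,w)$ be the minimum of $\kappa_U(S)$ over the sets $S\subseteq U$ separating $v$ from $w$, with $\lambda_U(v,v)=\infty$. For $U=V$ we write simply $L,\kappa,\lambda$. Thus $L=Z^*$ and $\lambda_U\le\lambda$. For disjoint $S_1,\dots,S_t\subseteq U$ we have
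$$\max\Big\{\sum_h\kappa(S_h),\ \kappa\Big(U\setminus\bigcup_hS_h\Big)\Big\}\le\sum_h\kappa_U(S_h)+\kappa(U).\tag{4}$$

The first lemma is the classical moat argument; compare [1, 5, 6].

**Lemma 2.** *Let $\emptyset\ne W\subseteq U$ and $\gamma>0$. Suppose that $\sum_h\kappa_U(M_h)\ge(t-1)\gamma$ whenever $M_1,\dots,M_t\subseteq U$ are disjoint, each meets $W$, and together they cover $W$. Then $\gamma\,\mathrm{mst}(W)\le2L(U)$.*

*In particular, $\mathrm{mst}(W)\le2L/\gamma$ if $\lambda(v,w)\ge\gamma$ for all $v,w\in W$.*

**Proof:** For $r>0$, join the nodes of $W$ that are at distance less than $2r$, and let $t(r)$ be the number of components. By Kruskal's algorithm,
$$\mathrm{mst}(W)=2\int_0^\infty(t(r)-1)\,dr.$$
The *moat* of a component is the set of nodes of $U$ at distance less than $r$ from it. The moats are disjoint, so their $\kappa_U$-values sum to at least $(t(r)-1)\gamma$.

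Let $vw\in E(U)$, and let $r_v\le r_w$ be the distances of its ends from $W$. This edge leaves no moat for $r\le r_v$, and one moat for $r_v<r\le r_w$. It leaves at most two for $r_w<r\le(r_v+r_w+c_{vw})/2$, and none for larger $r$. The integral of this count is at most $c_{vw}$. Multiplying by $x_{vw}$ and summing gives $L(U)\ge\gamma\,\mathrm{mst}(W)/2$. ■

**Lemma 3.** *Let $i\in U$, $\alpha=2L(U)$ and $\tau=\max\{\alpha,\kappa(U)\}$. There is a cluster $C$ such that $\lambda(i,v)\le\tau$ for all $v\in C$, and $\lambda_U(i,v)\le\alpha$ for all $v\in C\cap U$.*

**Proof:** Suppose not. A node with $\lambda(i,v)>\tau$ lies in $U$. So there is a transversal $W\subseteq U$, containing $i$, in which every node satisfies $\lambda(i,v)>\tau$ or $\lambda_U(i,v)>\alpha$.

Let $M_1,\dots,M_t$ be as in Lemma 2, with $t\ge2$ and $i\in M_1$. We claim that $\sum_h\kappa_U(M_h)>(t-1)\alpha$. This is clear if $\kappa_U(M_h)>\alpha$ for all $h\ge2$. Otherwise some node $v$ outside $M_1$ has $\lambda(i,v)>\tau$, so $\kappa(M_1)>\kappa(U)$. Also $\kappa(M_h)>\alpha$ for all $h\ge2$, and the claim follows from (4).

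There are finitely many such families, so Lemma 2 applies with some $\gamma>\alpha$. It gives $\mathrm{mst}(W)<1=OPT$, a contradiction. ■

**Lemma 4.** *Let $i\in U$ and $\alpha\ge0$, and let $C$ be a cluster with $\lambda_U(i,v)\le\alpha$ for all $v\in C\cap U$. Then there are disjoint sets $R_1,\dots,R_s\subseteq U\setminus\{i\}$, with $0\le s\le\rho$, each meeting $C$, such that*
$$\kappa_U(R_h)\le\alpha,\qquad\sum_h\kappa(R_h)\le s\alpha+\kappa(U),\qquad z_i\le s\alpha+\kappa(U).$$

**Proof:** Cover $C\cap U$ by subsets of $U\setminus\{i\}$ of $\kappa_U$-value at most $\alpha$, with the smallest possible sum of cardinalities. Each set then meets $C$. Cut functions satisfy
$$\kappa_U(R\setminus R')+\kappa_U(R'\setminus R)\le\kappa_U(R)+\kappa_U(R').$$
If two of the sets intersected, one of them could therefore be replaced by a smaller set. So they are disjoint. Now use (4), and apply (2) to $U\setminus\bigcup_hR_h$, which contains $i$ and misses $C$. ■

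Lemmas 3 and 4 together give
$$z_v\le2\rho L(U)+\kappa(U)\qquad\text{whenever }v\in U\subseteq V.\tag{5}$$

**Proposition 2.** *Let $i\in U$ and $\alpha=2L(U)$. Suppose that $z_v\le b$ for every $v$ with $\lambda(i,v)\le\max\{\alpha,\kappa(U)\}$. Then for some integer $0\le s\le\rho$,*
$$z_i\le s\alpha+\kappa(U)\qquad\text{and}\qquad1\le(\rho-s)b+(\rho+s)\alpha+\kappa(U).$$

**Proof:** Take $C$ from Lemma 3 and $R_1,\dots,R_s$ from Lemma 4. This gives the first inequality. Choose one node of $C$ in each $R_h$. By (5) applied to the sets $R_h$, the $z$-values of the chosen nodes sum to at most
$$\sum_h\big(2\rho L(R_h)+\kappa(R_h)\big)\le\rho\alpha+s\alpha+\kappa(U).$$
There are at most $\rho-s$ other nodes in $C$, each of $z$-value at most $b$. Now use (1). ■

## 4. Performance bounds

### 4.1 A bound for every cluster size

Let $i$ be a node of largest $z$-value. By Lemma 3 with $U=V$, some node $v$ has $\lambda(i,v)\le2L$. Among such nodes, let $j$ have the largest $z$-value. Let $(A,B)$ be a minimum cut with $i\in A$ and $j\in B$. Put
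$$a=z_i,\quad b=z_j,\quad\mu=\lambda(i,j),\quad\alpha=2L(A),\quad\beta=2L(B).$$
Then $b\le a$, $\mu\le2L$ and $\alpha+\beta\le2L$.

**Proposition 3.** $\Gamma(\rho)\le\rho^2/4+4\rho+2$ *for every $\rho\ge2$.*

**Proof:** Apply Proposition 2 to $i\in A$ with the bound $b$, and to $j\in B$ with the bound $a$. We obtain integers $0\le s,t\le\rho$ with
$$a\le s\alpha+\mu,\qquad1\le(\rho-s)b+(\rho+s)\alpha+\mu,\tag{6}$$
$$b\le t\beta+\mu,\qquad1\le(\rho-t)a+(\rho+t)\beta+\mu.\tag{7}$$
Substituting for $a$ and $b$, and using $\alpha,\beta,\mu\le2L$, we get
$$\min\{(\rho-s)t\beta,\ (\rho-t)s\alpha\}\ge1-(4\rho+2)L.\tag{8}$$
The product of the two terms on the left is
$$s(\rho-s)\cdot t(\rho-t)\cdot\alpha\beta\le\frac{\rho^2}4\cdot\frac{\rho^2}4\cdot L^2.\tag{9}$$
Hence the smaller term is at most $\rho^2L/4$, and $1\le(\rho^2/4+4\rho+2)L$. ■

### 4.2 The exact value for large cluster size

To remove the lower-order loss, we show that a nearly extremal solution must resemble the one in Lemma 1. Its large $z$-values lie near two distant nodes. Any connection between these nodes then costs more than it gains.

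**Proposition 4.** $\Gamma(\rho)\le g(\rho)$ *for all sufficiently large $\rho$.*

**Proof:** Otherwise there is a sequence of instances with $\rho\to\infty$, $OPT=1$ and
$$L<1/g(\rho)\le4/\rho^2.$$
We keep the notation of Section 4.1. Asymptotic statements refer to this sequence and are uniform over nodes and sets.

*Step 1: the parameters.* Both terms in (8) are at least $1-o(1)$, while the right side of (9) is at most 1. So $L\sim4/\rho^2$, and each of the three factors in (9) is asymptotic to its upper bound. Together with $\alpha+\beta\le 2L$, (6) and $b\le a$, this gives
$$s\sim t\sim\rho/2,\qquad\alpha\sim\beta\sim L\sim4/\rho^2,\qquad a\sim b\sim2/\rho.\tag{10}$$

Put $\eta=\rho^{-3/2}$. Let $v\in U$ with $\kappa(U)\le3\eta$, and apply Proposition 2 to $v$ with the bound $a$. The resulting integer $s'$ satisfies $(\rho-s')a\ge1-o(1)$, so $s'\le(1/2+o(1))\rho$. Therefore
$$z_v\le\rho L(U)+o(1/\rho)\qquad\text{whenever }v\in U\text{ and }\kappa(U)\le3\eta.\tag{11}$$

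*Step 2: two distant centres.* Let
$$I=\{v:\lambda(i,v)>\eta\},\qquad J=\{v:\lambda(j,v)>\eta\}.$$
Let $v\notin I\cup J$. Intersecting the $v$-sides of two minimum cuts gives a set $S\ni v$ with $i,j\notin S$ and $\kappa(S)\le2\eta$. Apply (11) to the disjoint sets $A\setminus S$, $B\setminus S$ and $S$, and add. We get $a+b+z_v\le\rho L+o(1/\rho)$. By (10), there is thus a number $\omega=o(1/\rho)$, $\omega\geq 0$, with
$$z_v\le\omega\qquad\text{for all }v\notin I\cup J.\tag{12}$$

Every cluster has a node of $z$-value at least $1/\rho$, so $I\cup J$ contains a transversal $W$. Any two nodes $v,w\in I$ satisfy $\lambda(v,w)>\eta$. By Lemma 2, every nonempty subset of $I$, including every pair, has a spanning tree of cost at most $2L/\eta=o(1)$. The same holds for $J$. Hence $1\le\mathrm{mst}(W)\le c_{ij}+8L/\eta$, and we may assume $c_{ij}\ge0.9$.

*Step 3: the cost of joining the centres.* Consider the balls $\{v:c_{iv}\le r\}$. An edge $e$ leaves such a ball for a set of radii of measure at most $c_e$. So some ball $A_1$ around $i$, of radius in $(0,0.1)$, has $\kappa(A_1)\le10L$. Choose $B_1$ around $j$ in the same way.

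By (10) and (11), both $L(A_1)$ and $L(B_1)$ are at least $(1/2-o(1))L$. The edges outside $E(A_1)\cup E(B_1)$ therefore contribute only $o(L)$ to the objective. Only these edges can leave a ball around $i$ or $j$ of radius in $(0.1,0.2)$. Averaging again, we find such balls $A_0\ni i$ and $B_0\ni j$ with $\kappa(A_0),\kappa(B_0)=o(L)$. Put $\alpha_0=2L(A_0)$ and $\beta_0=2L(B_0)$. Then, for large $\rho$,
$$\alpha_0\sim\beta_0\sim L,\qquad\kappa(A_0)\le\alpha_0,\qquad\kappa(B_0)\le\beta_0.\tag{13}$$

Every ball around $i$ of radius in $(0.2,0.7)$ contains $A_0$ and misses $B_0$. Its cut has value at least $\mu$ and contains no edge of $E(A_0)\cup E(B_0)$. Integrating over these radii gives
$$\alpha_0+\beta_0+\mu\le2L.\tag{14}$$

*Step 4: sharper forms of (6) and (7).* By Lemma 3 for $A_0$, and by (13), some cluster $C$ has $\lambda(i,v)\le\alpha_0$ for all $v\in C$. In particular its nodes have $z$-value at most $b$. Likewise, some cluster $C'$ has $\lambda(j,v)\le\beta_0$ for all $v\in C'$.

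Apply Lemma 4 to $i,A,\alpha_0,C$ and to $j,B,\beta_0,C'$. Reusing the letters $s,t$, we obtain sets $R_1,\dots,R_s\subseteq A\setminus\{i\}$ and $R'_1,\dots,R'_t\subseteq B\setminus\{j\}$, with
$$a\le s\alpha_0+\mu,\qquad b\le t\beta_0+\mu.\tag{15}$$
Each of these sets avoids $i$ and $j$, and has $\kappa$-value at most $2L\le\eta$ by (4) and (14). It therefore misses $I\cup J$, and (12) applies to its nodes.

Let $p$ of the sets $R_h$ and $q$ of the sets $R'_h$ be full. Choose a node of $C$ in every $R_h$ and in every full $R'_h$. A node chosen in a full set has $z$-value at most $\omega$. A node chosen in a set $R_h$ that is not full has $z$-value at most $\kappa(R_h)$, by (2). At most $\rho-s-q$ nodes of $C$ remain. This count, and the symmetric one for $C'$, give
$$1\le s\alpha_0+\mu+(p+q)\omega+(\rho-s-q)b,$$
$$1\le t\beta_0+\mu+(p+q)\omega+(\rho-t-p)a.$$
Since $(p+q)\omega=o(1)$, these imply $s,t\le(1/2+o(1))\rho$. By (13) and (15) we again have $s\sim t\sim\rho/2$. Substituting (15) yields
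$$1\le s\alpha_0+(\rho-s)t\beta_0+(\rho+1)\mu+(p+q)\omega-qb,\tag{16}$$
$$1\le t\beta_0+(\rho-t)s\alpha_0+(\rho+1)\mu+(p+q)\omega-pa.\tag{17}$$

*Step 5: averaging.* Put $u=\rho-s-1$ and $u'=\rho-t-1$. Average (16) and (17) with the respective weights
$$w=\frac{u'^2}{u^2+u'^2},\qquad w'=\frac{u^2}{u^2+u'^2}.$$
Both weights tend to $1/2$, so $wb$ and $w'a$ eventually exceed $\omega$. The terms containing $p$ or $q$ then have a nonpositive sum.

As $2uu'\le u^2+u'^2$, the coefficient of $\alpha_0$ is
$$s(1+w'u')\le s\Big(1+\frac u2\Big)=\frac{s(\rho+1-s)}2\le\frac{g(\rho)}2.$$
The same bound holds for the coefficient of $\beta_0$ by symmetry. For large $\rho$ it also holds for the coefficient $\rho+1$ of $\mu$. By (14),
$$1\le\frac{g(\rho)}2(\alpha_0+\beta_0+\mu)\le g(\rho)L<1,$$
a contradiction. ■

Propositions 1, 3 and 4 prove Theorem 1. We have not determined the point from which equality holds. The next proposition shows that it fails for $2\le\rho\le5$, where $g(\rho)<2\rho$.

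### 4.3 Roots, subtour constraints and node costs

**Proposition 5.** *On instances that satisfy A1 and A2 and have a cluster of size one, the algorithm of [9] returns a tree of cost at most $2\rho Z^*$. The integrality gap of LP1 on this class is exactly $2\rho$.*

**Proof:** Let $\{r\}$ be a cluster. No set avoiding $r$ is full, so $\lambda(r,v)\ge z_v$ for all $v$. Hence $\lambda(v,w)\ge1/\rho$ for all $v,w\in W'$, and Lemma 2 gives the upper bound.

For the lower bound, use a single flower with $s=\rho$, $u=0$ and $R$ large, and put one singleton cluster at its hub. The proof of Lemma 1, with no ring at the hub, gives $Z^*\le N\ell/(2\rho)$. As before, $OPT\ge(N-\rho+1)(\ell-1)$. Let $N,\ell\to\infty$. ■

The algorithm can thus be repaired by guessing a root, as is usual for group Steiner trees [4]. For each $r\in V_1$, delete the other nodes of $V_1$ and run the algorithm. The best of the resulting trees costs at most $2\rho\,OPT$.

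Adding the generalized subtour elimination constraints of [8] is not enough to restore a linear gap.

**Proposition 6.** *Under A1 and A2, LP1 with the additional constraints $x(E(S))\le z(S)-z_i$, for all $i\in S\subseteq V$, has integrality gap at least $g(\rho)/2$.*

**Proof:** Use the instances of Proposition 1 with $\ell=2$ and $R$ large, and the same $z$. Each hub has the same number $k$ of nodes. Put $x_e=\theta$ on a Hamiltonian path of each non-hub site and on one edge from that site to its hub. Put $x_e=s\theta(1-1/k)$ on the hub rings.

The pair $(x,z)$ is a nonnegative combination of incidence vectors of trees. Indeed, give weight $\theta$ to a spanning tree of each flower and weight $(s-1)\theta$ to a spanning path of each hub, and average over the omitted edge of the hub ring. Trees satisfy the additional constraints, which are homogeneous. So $(x,z)$ satisfies them, and continues to do so when $x$ decreases.

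We have $x(E)=m-2s\theta\ge m-1$. Lowering the hub ring values to $s\theta/2$ would give $x(E)=m-s\theta k\le m-1$. Some intermediate value therefore gives (3), and (2) holds as in Lemma 1. The cost is $2N\theta$, while $OPT\ge N-s+1$. Let $N\to\infty$. ■

Finally, [9] states the same guarantee when node costs $\sum_id_iz_i$ are added to the objective. In that setting no finite bound holds.

**Proposition 7.** *With nonnegative node costs, LP1 has infinite integrality gap under A1 and A2, already for $\rho=3$ and $m=4$.*

**Proof:** Take two sites at distance $D$. The first contains two nodes of cost 0 from each of $V_1,V_2$, and one node of cost $D$ from each of $V_3,V_4$. In the second, the roles of the two pairs of clusters are exchanged.

Set $z_i=1/2$ on the nodes of cost 0, and $z_i=0$ on the others. In each site put $x_e=1/4$ on a cycle through its six nodes, with cluster orders $1,2,1,2,3,4$ and $3,4,3,4,1,2$. Then (1) and (3) hold. Both sites are full, so a set as in (2) splits the site of $i$ and has $x(\delta(S))\ge1/2$.

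After the shift of Section 2.1 this solution costs $3\varepsilon$. Every transversal meets both sites or contains a node of cost $D$, so $OPT\ge D$. ■
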